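\documentclass[final]{siamltex}

\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vnorm}[1]{\|#1\|}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{On the smallest shift for rank-one approximation of odd-mode symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Shifted Symmetric Higher Order Power Method (SS-HOPM) is a standard tool for symmetric rank-one approximation. For a rank-one tensor of weight $\lambda>0$ plus noise, O'Hara proved that a shift proportional to the noise guarantees convergence when the number of modes $m$ is even. We show that this is false for every odd $m\geq3$, and we find the exact replacement for small noise. Let $\epsilon/\lambda$ be below a constant that depends only on $m$. In any dimension $n\geq 2$, SS-HOPM converges from every start, for every noise tensor of spectral norm less than $\epsilon$, if and only if the shift is at least
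\[
\sigma=\tfrac{m-1}{2}\,\lambda^{1/(m-1)}\epsilon^{(m-2)/(m-1)} .
\]
For three modes this is $\sqrt{\lambda\epsilon}$. For each positive shift up to $\sigma-\epsilon$, there is noise for which a random start fails to converge with probability tending to one as $n$ grows. The threshold for monotone ascent is strictly larger, namely $2m^{-1/(m-1)}\sigma+O(\epsilon)$. Finally, a shift of $\sigma+O(\epsilon)$ suffices for noisy orthogonally decomposable odd-mode tensors of any rank with weights in $(0,\lambda]$, provided the start has nonnegative generalized Rayleigh quotient.
\end{abstract}

\section{Introduction}

Symmetric rank-one approximation is the basic step in two kinds of computation. In Independent Components Analysis and in the estimation of latent variable models, a moment or cumulant tensor is taken apart one rank-one term at a time \cite{AGHKT,RK}. That tensor is noisy, and it often has three modes. In polynomial optimization, the same step maximizes a form over the unit sphere.

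The unshifted symmetric power method need not converge \cite{KR}. Following shifted methods of Regalia and Kofidis \cite{RK} and Erdogan \cite{Erdogan}, Kolda and Mayo \cite{KM} proved that SS-HOPM ascends monotonically once the shift exceeds a quantity $\beta(\A)$ proportional to the norm of the tensor $\A$. Large shifts slow the iteration. O'Hara \cite[Theorem 6]{OHara} showed that for $\A=\lambda a^{\otimes m}+\E$ with $\lambda>0$, any shift above $\beta(\E)$ is enough, however large $\lambda$ is. His proof uses the convexity of $(a^Tx)^m$, so it requires an even number of modes $m$. For odd $m$, we know of no earlier guarantee for arbitrary starts in which the shift tends to zero with the noise. The perturbation analyses in \cite{AGHKT,AJSN,MR,WA} treat a different question, the recovery of a component from a start that is sufficiently correlated with it.

We determine how far O'Hara's theorem extends to odd $m$ when the noise level $\epsilon$ is small relative to $\lambda$. Is the restriction to even $m$ an artifact of the proof? In Section~\ref{sec:fail} we show that it is not: every shift below $\sigma=\frac{m-1}2(\lambda\epsilon^{m-2})^{1/(m-1)}$ can produce a cycle, and $\sigma/\epsilon\to\infty$ as $\epsilon\to0$. Which shifts make every step an ascent step? In Section~\ref{sec:mono} we find that threshold up to $O(\epsilon)$, and it exceeds $\sigma$ by a constant factor. Which threshold governs convergence? In Section~\ref{sec:conv} we prove our main result, Theorem~\ref{thm:exact}: the answer is exactly $\sigma$, with no error term. In Section~\ref{sec:odeco} we extend the guarantee, up to $O(\epsilon)$ and with a sign condition on the start, to orthogonal sums of any rank.

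We borrow three tools. Comparing an iterate with the worse of its two predecessors is an idea from nonmonotone line searches \cite{GLL}. The exact constant rests on the interpolation formula of M.~Riesz \cite{Riesz}. Convergence of the iterates follows from the {\L}ojasiewicz inequality as in \cite{AMA}; Kileel and Pereira \cite{KP} used that inequality for SS-HOPM.

\section{Background and notation}

Throughout, $m\geq3$ is odd, $d=m-1$ is even, and the dimension is $n\geq2$. For a real symmetric $m$-mode tensor $\A$, we write $\A x^{m-j}$ for its contraction with $m-j$ copies of $x$. On the unit sphere, $\A x^m$ is the {\em generalized Rayleigh quotient}. A unit vector is an {\em eigenvector} if $\A x^d$ is a multiple of $x$. The {\em spectral norm} is $\vnorm{\A}=\max_{\vnorm x=1}|\A x^m|$. By Banach's theorem \cite{Banach}, it also bounds the contraction of $\A$ with any $m$ unit vectors. In particular, the quantity in \cite{KM,OHara} is $\beta(\A)=d\vnorm\A$.

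SS-HOPM with a fixed real {\em shift} $\alpha$ starts from a unit vector $x_0$ and sets
\[
x_{k+1}=F(x_k)/N_k,\qquad F(x)=\A x^d+\alpha x,\qquad N_k=\vnorm{F(x_k)} .
\]
If $N_k=0$, then $x_k$ is an eigenvector and we put $x_{k+1}=x_k$. We say that SS-HOPM {\em converges} if $x_k$ does. The limit is then an eigenvector.

Until Section~\ref{sec:odeco},
\begin{equation}
\A=\lambda a^{\otimes m}+\E,\qquad \vnorm a=1,\quad\lambda>0,\quad\vnorm\E\leq\epsilon,\quad \epsilon>0 .
\label{eq:model}
\end{equation}
The two thresholds are
\begin{equation}
\sigma=\frac d2\,(\lambda\epsilon^{d-1})^{1/d},\qquad \tau=2m^{-1/d}\sigma\in(\sigma,2\sigma).
\label{eq:thresholds}
\end{equation}
In proofs we scale so that $\lambda=1$ and write $\epsilon=r^d$, so that $\sigma=\frac d2r^{d-1}$. The constants $c_m,C_m>0$, the meaning of ``small $r$'', and all asymptotic notation depend only on $m$, unless we say otherwise.

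Put $f(x)=\A x^m/m$, $\Delta_k=x_{k+1}-x_k$ and $\gamma_k=a^Tx_k$. Taking inner products of $F(x_k)$ with $x_k$ and with $a$ gives
\begin{equation}
N_k\geq\alpha+\A x_k^m,\qquad N_k\gamma_{k+1}\geq\gamma_k^d+\alpha\gamma_k-\epsilon .
\label{eq:basic}
\end{equation}
When $\alpha=\sigma$, the last expression equals $\alpha r\,g(\gamma_k/r)$, where
\begin{equation}
g(u)=u+\tfrac2d(u^d-1)>-1-\tfrac1d .
\label{eq:g}
\end{equation}
The bound is the sum of $u+(u^d-1)/d\geq-1$ and $(u^d-1)/d\geq-1/d$, which are tight at different points. We also use
\[
R(u,w)=d\int_0^1(1-t)\big(u+t(w-u)\big)^{d-1}dt,\qquad
Q(u,w)=\int_0^1\big(u+t(w-u)\big)^ddt .
\]
The function $R$ is increasing and unbounded in each argument, and $Q=u^d+(w-u)R$.

We need three preliminary facts.

\begin{lem}\label{lem:gain}
For unit vectors $x,x'$ and $S=x'-x$,
\[
\Big|f(x')-f(x)-F(x)^TS-\tfrac\alpha2\vnorm S^2-R(a^Tx,a^Tx')(a^TS)^2\Big|\leq\tfrac d2\epsilon\vnorm S^2 .
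\]
In particular, $|f(x_{k+1})-f(x_k)|\leq C\vnorm{\Delta_k}^2$ with $C$ independent of $k$, and
\begin{equation}
f(x_{k+1})-f(x_k)\geq\tfrac12(N_k+\alpha-d\epsilon)\vnorm{\Delta_k}^2+R(\gamma_k,\gamma_{k+1})(a^T\Delta_k)^2 .
\label{eq:gain}
\end{equation}
\end{lem}

\begin{proof}
Use Taylor's formula with integral remainder, together with $x^TS=-\vnorm S^2/2$ and $F(x_k)^T\Delta_k=N_k\vnorm{\Delta_k}^2/2$.
\end{proof}

\begin{lem}\label{lem:loj}
Let $x_k$ be an SS-HOPM sequence for any symmetric tensor. Suppose there are constants $\eta,C>0$ and numbers $L_k$ such that, for all large $k$,
\[
|L_k-f(x_k)|\leq C\vnorm{\Delta_k}^2,\qquad L_{k+1}\geq L_k+\eta\vnorm{\Delta_k}^2 .
\]
Then $x_k$ converges.
\end{lem}

\begin{proof}
The bounded sequence $L_k$ eventually increases to a limit $L$. Hence $\Delta_k\to0$ and $f(x_k)\to L$. The {\L}ojasiewicz inequality \cite{Loj} and compactness give $\vartheta\in[\frac12,1)$ such that $|f(x)-L|^\vartheta$ is at most a constant times the norm of the spherical gradient of $f$, whenever $f(x)$ is near $L$. At $x_k$ this gradient is $N_k(I-x_kx_k^T)\Delta_k$. So $t_k=L-L_k$ satisfies $t_k^\vartheta\leq C'\vnorm{\Delta_k}$ for large $k$. If some such $t_k$ vanishes, the sequence is eventually constant. Otherwise, by concavity,
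\[
t_k^{1-\vartheta}-t_{k+1}^{1-\vartheta}\geq(1-\vartheta)t_k^{-\vartheta}\eta\vnorm{\Delta_k}^2\geq(1-\vartheta)\eta\vnorm{\Delta_k}/C' ,
\]
and $\sum\vnorm{\Delta_k}$ is finite.
\end{proof}

\begin{lem}\label{lem:entry}
Let $\Omega$ be the set of unit vectors with $\A x^m\geq-m\epsilon$. For any shift, a step from outside $\Omega$ does not decrease $f$, and every SS-HOPM sequence meets $\Omega$ or is eventually constant.
\end{lem}

\begin{proof}
Let $x$ be a unit vector with $c=-\A x^m>d\epsilon$. The function $q(z)=c\vnorm z^m+\E z^m$ is homogeneous, is positive for $z\neq0$, and has a positive semidefinite Hessian. So $q^{1/m}$ is convex, being the gauge of the convex set $\{q\leq1\}$.

The convex function $\Gamma(z)=q(z)^{1/m}+a^Tz$ has the sign of $\A z^m+c\vnorm z^m$. It vanishes at $x$, and its gradient there is a positive multiple of $v=\A x^d+cx$, which is orthogonal to $x$. If $v=0$, then $\Gamma\geq0$, so $x$ minimizes $f$ on the sphere. If $v\neq0$, then $v^TF(x)=\vnorm v^2>0$. Thus $\Gamma(F(x))>0$, and the step strictly increases $f$.

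An eigenvector $x\notin\Omega$ is either fixed or sent to $-x\in\Omega$. It remains to exclude a sequence of non-eigenvectors that avoids $\Omega$. Along it $f$ strictly increases, so a limit point $\bar x$ is not a minimizer. By the above, $\bar x$ is not an eigenvector. The step is therefore continuous at $\bar x$ and strictly increases $f$ there. This contradicts $f(x_k)\to f(\bar x)$.
\end{proof}

\section{Failure of SS-HOPM for small shifts}
\label{sec:fail}

Fix a unit vector $y\perp a$ and let $x(t)=(\sin t)a+(\cos t)y$. For a phase $\varphi$, define noise of norm $\epsilon$ by
\[
\E_\varphi x^m=-\epsilon\,\mathrm{Im}\big(e^{i\varphi}(y^Tx+i\,a^Tx)^m\big).
\]
With this noise SS-HOPM preserves the circle $x(t)$, on which
\[
h(t)=\A x(t)^m=\sin^mt-\epsilon\sin(mt+\varphi).
\]
Since $F(x(t))=(\alpha+h)x(t)+(h'/m)\dot x(t)$, the step at a point with $\alpha+h(t)>0$ is
\[
t\mapsto\Theta(t)=t+\arctan\frac{h'(t)}{m(\alpha+h(t))} .
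\]
For $\varphi=O(r)$ and $|u|\leq3$, we have
\begin{equation}
h(ru)=r^m(u^m-mu)-\epsilon\varphi+O(r^{m+2}),\qquad \frac{h'(ru)}m=\epsilon\big(u^d-1+O(r^2)\big).
\label{eq:hexp}
\end{equation}
If moreover $\alpha=sr^{d-1}$ with $\frac12\leq s\leq d$, then
\begin{equation}
\Theta(ru)/r=u+(u^d-1)/s+O(r^2).
\label{eq:scaled}
\end{equation}
These expansions may be differentiated once in $u$.

\begin{thm}\label{thm:cycle}
Let $\epsilon\leq c_m\lambda$. There is a single $\E$ with $\vnorm\E=\epsilon$ for which SS-HOPM has an orbit of period two for every $\alpha\in[\epsilon,\sigma)$. Further, for every real $\alpha<\sigma$ there is an $\E$ with $\vnorm\E<\epsilon$ for which SS-HOPM has an orbit of period two.
\end{thm}

\begin{proof}
Let $\theta_0=\arcsin r$, $\varphi=d\theta_0$ and $t_*=-\theta_0$. Then $mt_*+\varphi=-\theta_0$, so $h(t_*)=h'(t_*)=0$ and
\[
h''(t_*)/m=-dr^{d-1}(1-r^2)+r^m-mr^m=-2\sigma .
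\]
Thus $t_*$ is a fixed point, and $\Theta'(t_*)=1-2\sigma/\alpha<-1$ for $0<\alpha<\sigma$.

Let $\epsilon\leq\alpha<\sigma$. By (\ref{eq:hexp}), $\Theta$ is continuous on $[-3r,3r]$. It has exactly one other fixed point there, $t_1=r+O(r^3)$, and $\Theta(t)>t$ on $[-3r,t_*)$. Since $\frac2d(3^d-1)\geq8$, we also have $\Theta(-3r)\geq4r>t_1$. Let $t_2$ be the largest point of $(-3r,t_*)$ with $\Theta(t_2)=t_1$. Then $\Theta$ maps $[t_2,t_*]$ into $[t_2,t_1]$, so $\Theta(\Theta(t))-t$ is continuous on $[t_2,t_*]$. It is positive at $t_2$ and negative just to the left of $t_*$. A zero in between has period two.

For the second claim with $0<\alpha<\sigma$, apply the first at a smaller noise level, chosen so that the corresponding $\sigma$ is slightly above $\alpha$. For $\alpha<0$, take $\E=0$; then $y$ and $-y$ are exchanged. For $\alpha=0$, take any smaller noise level and $\varphi=0$, so that
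\[
F(x(t))=(\sin^dt-\epsilon\cos dt)\,a-\epsilon(\sin dt)\,y .
\]
The equation $\sin^dt\cos t=\epsilon\cos((d-1)t)$ has a root in $(0,2r)$. At that root, $F(x(t))$ is a positive multiple of $x(\pi-t)$. The tensor is invariant under the reflection $y\mapsto-y$, so the next step returns to $x(t)$.
\end{proof}

Theorem~\ref{thm:cycle} rules out every odd-mode version of \cite[Theorem 6]{OHara} with a shift $C\beta(\E)$, whatever the constant $C$. One might hope that the bad starts are rare. The next theorem shows that they can fill most of the sphere.

\begin{thm}\label{thm:typical}
Let $\epsilon\leq c_m\lambda$ and $0<\alpha\leq\sigma-\epsilon$. There is an $\E$ with $\vnorm\E\leq\epsilon$ such that SS-HOPM fails to converge from almost every $x_0$ with
\[
|a^Tx_0|\leq\tfrac15(\alpha/\lambda)^{1/(m-2)} .
\]
\end{thm}

\begin{proof}
By decreasing $\epsilon$ we may assume $\alpha=\sigma-\epsilon$, that is, $s=d/2-r$. Since $\sin mt$ is an odd polynomial of degree $m$ in $\sin t$, there is a symmetric tensor with $\E x^m=-\epsilon\sin mt$ for all unit $x$ with $a^Tx=\sin t$. It has norm $\epsilon$. Every great circle through $a$ is invariant, and carries the map $\Theta$ with $\varphi=0$.

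The convex function $g$ maps $J=[-1-1/d,\,1/2]$ into its interior. This follows from (\ref{eq:g}), from $g(1/2)<1/2$, and from $g(-1-1/d)<-1+(2e-3)/d<1/2$. So $\Theta$ maps $rJ$ into itself, by (\ref{eq:scaled}). It has one fixed point there, with derivative $1-d/s+O(r^2)<-1$. An orbit in $rJ$ can therefore converge only by landing on that point. Since $\Theta$ is analytic and not constant, only countably many $t\in rJ$ do so. Finally $\alpha\leq(2r)^{d-1}$, so all the stated starts have $|t|\leq r/2$.
\end{proof}

For uniform $x_0$ we have $\Pr(|a^Tx_0|>\xi)\leq1/(n\xi^2)$ \cite[Theorem 3]{OHara}. So in Theorem~\ref{thm:typical} a random start converges with probability at most $25(\lambda/\alpha)^{2/(m-2)}/n$.

\section{Monotonicity of SS-HOPM on approximately-rank-one tensors}
\label{sec:mono}

The guarantees in \cite{KM,OHara} are proved by showing that every step ascends. Let us find the shift that this requires.

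\begin{thm}\label{thm:mono}
Let $\A$ be as in (\ref{eq:model}), with $\epsilon\leq c_m\lambda$. If $\alpha\geq\tau+C_m\epsilon$, then from every start SS-HOPM never decreases the generalized Rayleigh quotient, and it converges. If $0<\alpha\leq\tau-\epsilon$, then for some $\E$ with $\vnorm\E\leq\epsilon$ there is a step that decreases the quotient.
\end{thm}

\begin{proof}
Consider a step from $x_k\in\Omega$. Write $\gamma=\gamma_k$, $\gamma'=\gamma_{k+1}$, $N=N_k$ and $\alpha_1=\alpha-m\epsilon>0$. Then
\[
0\leq N-\alpha_1\leq\gamma^d+(m+1)\epsilon .
\]
We claim that $R(\gamma,\gamma')\geq-\alpha_1$. Given this, (\ref{eq:gain}) yields $f(x_{k+1})-f(x_k)\geq\frac\epsilon2\vnorm{\Delta_k}^2$, and the first statement follows from Lemmas~\ref{lem:loj} and~\ref{lem:entry}.

Suppose the claim fails. Then $\gamma$ or $\gamma'$ is negative. If $\gamma<0$, then $|\gamma|^m\leq(m+1)\epsilon$ because $x_k\in\Omega$. If $\gamma\geq0>\gamma'$, then $\gamma^d<\epsilon$ by (\ref{eq:basic}). In both cases $\gamma=o(1)$ as $r\to0$.

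Choose $\zeta>\gamma'$ with $R(\gamma,\zeta)=-\alpha_1$, and let $q=Q(\gamma,\zeta)^{1/d}$. Since $Q^{1/d}$ is a norm on the plane, $\gamma$ and $\zeta$ are $O(q)$. By (\ref{eq:basic}), $\gamma^d\leq\epsilon+N\zeta-\alpha\gamma$. Hence
\[
q^d=\gamma^d-\alpha_1(\zeta-\gamma)\leq\epsilon+(N-\alpha_1)\zeta-m\epsilon\gamma\leq\epsilon+O(\epsilon q)+O(\gamma^dq).
\]
The last term is $o(q^d)$, so $q=O(r)$. Substituting this back gives $q^d\leq\epsilon(1+O(r))$. By H\"older's inequality,
\[
\alpha_1=-R(\gamma,\zeta)\leq d\Big(\int_0^1(1-t)^ddt\Big)^{1/d}q^{d-1}=dm^{-1/d}q^{d-1}\leq\tau+O(\epsilon).
\]
This is a contradiction when $C_m$ is large.

For the second statement, decrease $\epsilon$ until $\alpha=\tau-\epsilon$, so that $s=dm^{-1/d}-r$. Use the noise $\E_0$ and start at $t=ru$ with $u=-m^{1/d}$. By (\ref{eq:hexp}), $h(ru)=O(r^{m+2})$. By (\ref{eq:scaled}), the next angle is $rw$, where $w=d/s-m^{1/d}+O(r^2)$ is positive and of exact order $r$. So $h(rw)$ is negative and of exact order $r^{m+1}$, and $h(rw)<h(ru)$.
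\end{proof}

For $m=3$ the two thresholds are $\sigma=\sqrt{\lambda\epsilon}$ and $\tau=2\sqrt{\lambda\epsilon/3}$. Their ratio tends to $2$ as $m$ grows. No argument that makes every step an ascent step can close this gap.

\section{Convergence of SS-HOPM on approximately-rank-one tensors}
\label{sec:conv}

We will show that at $\alpha=\sigma$, a step that loses ground loses less than the previous step gained. A scalar inequality proves this except near $a^Tx=-r$. There the two steps cancel to leading order, and we need the exact constraints that the spectral norm places on the noise.

For the scalar inequality, let $P(t)=t^m/m+dt^2/2$. Its second derivative $P''(t)=d(t^{d-1}+1)$ is increasing and vanishes at $-1$. Define
\begin{align*}
K(u,w)&=\tfrac d2+R(u,w)=\int_0^1(1-t)P''\big(u+t(w-u)\big)\,dt,\\
H(u,w)&=(w-u)^2K(u,w)=P(w)-P(u)-P'(u)(w-u).
\end{align*}
For $u\leq-1$, let $u^*\geq-1$ be the point with $P'(u^*)=P'(u)$, and put
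\[
\psi(u)=H(u^*,u)=-H(u,u^*)=\int_u^{u^*}\big(P'(u)-P'(t)\big)\,dt\geq0 .
\]
Put $\psi(u)=0$ for $u>-1$.

\begin{lem}\label{lem:scalar}
{\rm(a)} If $u\leq-1$ and $w\geq u$, then $H(u,w)\geq-\psi(u)$.

Now suppose $w\geq g(u)$ and $(u,w)\neq(-1,-1)$.

{\rm(b)} If $u\geq-1$, then $K(u,w)>0$.

{\rm(c)} If $w\leq-1$, then $u>w^*$ and $H(u,w)>\psi(w)$.
\end{lem}

\begin{proof}
Part (a) holds because $P'-P'(u)$ is nonpositive on $[u,u^*]$ and positive afterwards.

Let $J(u,w)$ be the mean of $P''$ between $u$ and $w$. It increases in each argument. We claim that $J(u,w)>0$ under the hypotheses of (b) and (c). If not, choose $w_1\geq w$ with $J(u,w_1)=0$. Then $P'(w_1)=P'(u)$, and $w_1\geq g(u)$ gives
\[
w_1^d-u^d=-d(w_1-u)\leq2-2u^d .
\]
So $u^d+w_1^d\leq2$. By convexity $Q(u,w_1)\leq1$, strictly if $u\neq w_1$. But $J(u,w_1)=0$ says that $t^{d-1}$ has mean $-1$ between $u$ and $w_1$, so $Q(u,w_1)\geq1$ by H\"older's inequality. Thus $u=w_1=-1$. Then $-1=g(u)\leq w\leq w_1$ gives the excluded pair.

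In (b), if $w>u$, then $P''>0$ between the two points. If $w\leq u$, both factors in the integral defining $K$ are nonincreasing in $t$. Chebyshev's integral inequality then gives $K\geq J/2>0$.

In (c), $J(w^*,w)=0$ forces $u>w^*$. Since $\partial_uH(u,w)=P''(u)(u-w)>0$ for $u>-1$, we get $H(u,w)>H(w^*,w)$.
\end{proof}

Next we bound the noise. Let $\theta_0=\arcsin r$ and $\kappa=(d-1)\cot\theta_0$. For orthonormal vectors $z,b$ and a symmetric tensor $\mathcal B$, define
\[
\ell(\mathcal B)=\mathcal Bz^m+d\,b^T\mathcal Bz^{m-2}b+\kappa\,b^T\mathcal Bz^d .
\]

\begin{lem}\label{lem:riesz}
Let $r$ be small, let $\vnorm\E\leq\epsilon=r^d$, and put $D=(d-1)r^{d-1}+\ell(\E)$. Then $D\geq(d-1)(\epsilon-\vnorm\E)/r$. Moreover, $|y^T\E z^{m-2}b|=O(\sqrt{r\epsilon D})$ for every unit vector $y$ orthogonal to $z$ and $b$.
\end{lem}

\begin{proof}
Let $z(t)=(\cos t)z+(\sin t)b$ and $h(t)=\E z(t)^m$. Then
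\[
\ell(\E)=2h(0)+h''(0)/m+\kappa h'(0)/m .
\]
Regard this as a functional on the $(m+1)$-dimensional space of forms of degree $m$ in $\cos t,\sin t$. On $e^{imt}$ it takes the value $2-m+i\kappa=ie^{i\theta_0}(d-1)/r$. With $t_0=(\pi/2+\theta_0)/m$, it therefore vanishes on $\sin m(t-t_0)$ and equals $(d-1)/r$ on $\cos m(t-t_0)$.

The nodes $t_j=t_0+2\pi j/m$, $0\leq j<m$, are distinct modulo $\pi$ because $m$ is odd. So the forms that vanish at all of them are exactly the multiples of $\sin m(t-t_0)$. It follows that there are unique weights, independent of $h$, with
\[
\ell(\E)=\sum_j\omega_jh(t_j),\qquad\sum_j\omega_j=(d-1)/r .
\]
As $r\to0$, the functional $r\ell$ tends to $(d-1)h'(0)/m$, and the nodes converge. Riesz's formula \cite{Riesz} states that every trigonometric polynomial of degree at most $m$ satisfies
\[
h'(0)=\sum_{l=1}^{2m}\frac{(-1)^{l+1}h(s_l)}{4m\sin^2(s_l/2)},\qquad s_l=\frac{(2l-1)\pi}{2m}.
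\]
Since $h(t+\pi)=-h(t)$, this becomes $h'(0)=\sum_jh(t_j)/(m\sin^2t_j)$ at the limiting nodes. Hence each $r\omega_j$ has a positive limit.

Now $D=\sum_j\omega_j(\epsilon+h(t_j))$. For small $r$ this gives the first claim, and also $\epsilon+h(t_j)=O(rD)$. On the great circle through $z(t_j)$ and $y$, the function $\epsilon+\E x^m$ is nonnegative and has second derivative $O(\epsilon)$. So its first derivative at $z(t_j)$, which is $m\,y^T\E z(t_j)^d$, is $O(\sqrt{r\epsilon D})$. The form $y^T\E z(t)^d$ has degree $m-1$ and is determined by its values at the $m$ nodes. Its derivative at $t=0$, which is $d\,y^T\E z^{m-2}b$, therefore obeys the same bound.
\end{proof}

\begin{lem}\label{lem:two}
Let $r$ be small, $\lambda=1$, $\alpha=\sigma$ and $\eta=\epsilon-\vnorm\E>0$. A step from $\Omega$ lands in the set $\{a^Tx\geq-2r\}$, and this set lies in $\Omega$. If $x_0,x_1,x_2$ are consecutive iterates in this set, then
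\begin{equation}
f(x_2)-f(x_1)\geq\eta\vnorm{\Delta_1}^2
\quad\text{or}\quad
f(x_2)-f(x_0)\geq\eta\big(\vnorm{\Delta_0}^2+\vnorm{\Delta_1}^2\big).
\label{eq:alt}
\end{equation}
\end{lem}

\begin{proof}
For $x_k\in\Omega$, (\ref{eq:basic}) and (\ref{eq:g}) give $N_k\geq\alpha(1-O(r))$ and $N_k\gamma_{k+1}\geq-\frac32\alpha r$. So $\gamma_{k+1}\geq-2r$. Also, $a^Tx\geq-2r$ implies $\A x^m\geq-(2r)^m-\epsilon\geq-m\epsilon$.

Suppose that both inequalities in (\ref{eq:alt}) fail along a sequence of examples with $r\to0$. The dimension may vary along the sequence. We pass to subsequences freely, and $o(\cdot)$ refers to this limit.

{\em Step 1: the three iterates are near $a^Tx=-r$.}
Put $u_k=\gamma_k/r\geq-2$, and let $\Delta_k^\perp$ be the part of $\Delta_k$ orthogonal to $a$. By (\ref{eq:gain}),
\begin{equation}
\frac{f(x_{k+1})-f(x_k)-\eta\vnorm{\Delta_k}^2}{r^{d-1}}
\geq\big(K(u_k,u_{k+1})-O(r)\big)(a^T\Delta_k)^2+\tfrac12\vnorm{\Delta_k^\perp}^2 .
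\label{eq:scaledgain}
\end{equation}
Whenever $u_k$ is bounded, $\A x_k^d=O(\epsilon)$. In that case
\[
N_k=\alpha+O(\epsilon),\qquad\Delta_k=O(r),\qquad u_{k+1}\geq g(u_k)-O(r).
\]

The first failure gives $K(u_1,u_2)\leq O(r)$, so $u_1$ and $u_2$ are bounded. Their limits satisfy $\bar u_2\geq g(\bar u_1)$ and $K(\bar u_1,\bar u_2)\leq0$. By Lemma~\ref{lem:scalar}(b), $\bar u_1\leq-1$. Then $\gamma_1<0$, which forces $u_0<1$ by (\ref{eq:basic}). So $u_0$ has a limit $\bar u_0$, and $\bar u_1\geq g(\bar u_0)$.

The second failure says that the sum of the left sides of (\ref{eq:scaledgain}) over $k=0,1$ is negative. Dividing by $r^2$ gives
\[
H(\bar u_0,\bar u_1)+H(\bar u_1,\bar u_2)\leq0 .
\]
As $\bar u_2\geq g(\bar u_1)\geq\bar u_1$, parts (a) and (c) of Lemma~\ref{lem:scalar} force $\bar u_0=\bar u_1=-1$. Part (b) then gives $\bar u_2=-1$.

Write $\Delta=\Delta_0$ and $\delta=\vnorm\Delta$. The map $F$ is $O(\alpha)$-Lipschitz on the segment from $x_0$ to $x_1$. Hence $N_1-N_0=O(\alpha\delta)$ and $\vnorm{\Delta_1}=O(\delta)$; in particular $\delta>0$. Both values of $K$ tend to zero, so the same negative sum gives $\vnorm{\Delta_0^\perp}=o(\delta)$. With $p=\delta/r$ we conclude that
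\[
p\to0,\qquad(a^T\Delta)^2=(1+o(1))r^2p^2 .
\]

{\em Step 2: a secant matrix is positive definite.}
Let $\bar x=(x_0+x_1)/2$, $z=\bar x/\vnorm{\bar x}$, $\Pi=I-zz^T$ and $b=\Pi a/\vnorm{\Pi a}$. Then $\Delta\perp z$ and $\bar x=(1-O(\delta^2))z$. Also $a=(\cos\theta)b-(\sin\theta)z$, where $\xi=(\sin\theta)/r\to1$. Define $S=x_2-x_0$, $\bar N=(N_0+N_1)/2$ and
\[
B=d\int_{-1/2}^{1/2}\A(\bar x+t\Delta)^{m-2}dt,\qquad M=\Pi\big(B+(\alpha+\bar N)I\big)\Pi .
\]
Subtract and add the equations $N_1x_2=F(x_1)$ and $N_0x_1=F(x_0)$, and apply $\Pi$. Since $\Pi x_1=\Delta/2$ and $\Pi x_2=\Pi S-\Delta/2$, we obtain
\begin{equation}
N_1\Pi S=M\Delta,\qquad M\Delta=\Pi(\A x_0^d+\A x_1^d)+\tfrac12(N_1-N_0)\Delta .
\label{eq:secant}
\end{equation}

Put $\nu=r^{d-1}p^2$, so that $\alpha\delta^2=O(r^2\nu)$ and $\epsilon\delta^2=r^3\nu$. Expand about $\bar x$, where the odd powers of $\Delta$ cancel, and then replace $\bar x$ by $z$. The noise contributes errors $O(\epsilon\delta^2)$, and we get
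\begin{align*}
b^TBb&=d\,b^T\A z^{m-2}b-\Big(\tfrac{d(d-1)(d-2)}{24}+o(1)\Big)\nu,\\
\tfrac12b^TM\Delta&=b^T\A z^d+\Big(\tfrac{d(d-1)}8+o(1)\Big)r\nu,\\
\bar N&\geq\tfrac12\big(x_1^TF(x_0)+x_0^TF(x_1)\big)=\alpha+\A z^m+o(\nu).
\end{align*}
Let $\mu=b^TMb$. Since $r\kappa\to d-1$, these three relations give
\begin{equation}
\mu+\tfrac\kappa2b^TM\Delta\geq2\alpha+\ell(\A)+\Big(\tfrac{d(d-1)(2d-1)}{24}+o(1)\Big)\nu .
\label{eq:mu}
\end{equation}
With $D$ as in Lemma~\ref{lem:riesz}, direct substitution gives
\[
2\alpha+\ell(\A)=D+r^{d-1}\big[1-d\xi^{d-1}+(d-1)\xi^d\cos(\theta-\theta_0)\big].
\]
The bracket is nonnegative. Indeed, $1-d\xi^{d-1}+(d-1)\xi^d=(\frac{d(d-1)}2+o(1))(\xi-1)^2$, while $1-\cos(\theta-\theta_0)=O(r^2(\xi-1)^2)$. So the right side of (\ref{eq:mu}) is at least $W=D+\nu/5$.

Write $Mb=\mu b+v$, with $v$ orthogonal to $z$ and $b$. A unit vector $y\perp z,b$ is orthogonal to $a$, so $y^Tv=d\,y^T\E z^{m-2}b+O(\epsilon\delta^2)$. Lemma~\ref{lem:riesz} gives $\vnorm v^2=O(r\epsilon W)$. Therefore
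\[
\kappa|v^T\Delta|=O(r\sqrt{\nu W})=o(W),\qquad\kappa|b^T\Delta|=O(p)=o(1).
\]
Now (\ref{eq:mu}) yields $\mu\geq W/2$. We also have $\mu=2\alpha-dr^{d-1}+o(\alpha)=o(\alpha)$. For $y$ as above, $y^TMy=2\alpha+O(\epsilon)\geq\alpha$, and the coupling satisfies $\vnorm v^2=o(\alpha\mu)$. Hence every eigenvalue of $M$ on $z^\perp$ is at least
\[
\mu/2\geq D/4\geq\eta/(4r).
\]

{\em Step 3: the gain over two steps.}
By (\ref{eq:secant}) and Step 2,
\[
Y=\Delta^TM\Delta=N_1\Delta^TS\geq\eta\delta^2/(4r).
\]
The matrix $M$ is positive semidefinite and has norm $O(\alpha)$. So (\ref{eq:secant}) also gives
\[
\vnorm{\Pi S}^2=O(Y/\alpha),\qquad(b^TS)^2\leq\mu Y/N_1^2=o(Y/\alpha).
\]
Since $S$ is orthogonal to $x_0+x_2=2z+O(r)$, we have $z^TS=O(r\vnorm S)$. Thus $\vnorm S^2=O(Y/\alpha)$ and $(a^TS)^2=o(Y/\alpha)$.

Apply Lemma~\ref{lem:gain} to $x_0$ and $x_2$, using $F(x_0)^TS=N_0(\Delta^TS-\vnorm S^2/2)$ and $N_0=\alpha+O(\epsilon)$. This gives
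\[
f(x_2)-f(x_0)=N_0\Delta^TS+O\big(\alpha(a^TS)^2+\epsilon\vnorm S^2\big)=(1+o(1))Y .
\]
But $\eta(\vnorm{\Delta_0}^2+\vnorm{\Delta_1}^2)=O(\eta\delta^2)=O(rY)$. So the second inequality in (\ref{eq:alt}) holds, a contradiction.
\end{proof}

\begin{thm}\label{thm:exact}
Let $m\geq3$ be odd, $n\geq2$, $\vnorm a=1$ and $0<\epsilon\leq c_m\lambda$. SS-HOPM with shift $\alpha$ converges on $\lambda a^{\otimes m}+\E$ from every start, for every symmetric $\E$ with $\vnorm\E<\epsilon$, if and only if
\[
\alpha\geq\frac{m-1}2\,\lambda^{1/(m-1)}\epsilon^{(m-2)/(m-1)} .
\]
\end{thm}

\begin{proof}
Necessity is Theorem~\ref{thm:cycle}. If $\alpha\geq2\sigma$, then $\alpha\geq\tau+C_m\epsilon$ for small $r$, and Theorem~\ref{thm:mono} applies.

If $\sigma\leq\alpha<2\sigma$, increase $r$ by a factor of at most two so that $\alpha=\sigma$. By Lemmas~\ref{lem:entry} and~\ref{lem:two}, the sequence is eventually constant, or all its late triples satisfy (\ref{eq:alt}). In the second case put
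\[
L_k=\min\big\{f(x_k),\ f(x_{k+1})-\eta\vnorm{\Delta_k}^2\big\}.
\]
By definition, $f(x_k)\geq L_{k-1}+\eta\vnorm{\Delta_{k-1}}^2$. Either alternative in (\ref{eq:alt}) gives the same lower bound for $f(x_{k+1})-\eta\vnorm{\Delta_k}^2$. Hence $L_k\geq L_{k-1}+\eta\vnorm{\Delta_{k-1}}^2$. Lemma~\ref{lem:gain} bounds $|L_k-f(x_k)|$ by a constant times $\vnorm{\Delta_k}^2$, and Lemma~\ref{lem:loj} completes the proof.
\end{proof}

The threshold in Theorem~\ref{thm:exact} is half of a weighted geometric mean of $d\lambda$ and $d\epsilon$. These are the values of $\beta$ for the signal and for noise of norm $\epsilon$. As $\epsilon/\lambda\to0$, the threshold is arbitrarily smaller than the general bound of \cite{KM}, and arbitrarily larger than the even-mode bound of \cite{OHara}.

\section{Application to nearly orthogonally decomposable tensors}
\label{sec:odeco}

In applications the signal usually has several orthogonal terms. Lemma~\ref{lem:scalar} can be applied to each of them separately. The next theorem does not require the noise to be small.

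\begin{thm}\label{thm:odeco}
Let $\A=\T+\E$ with $\T=\sum_i\lambda_ia_i^{\otimes m}$, where $m$ is odd, the $a_i$ are orthonormal, $0<\lambda_i\leq\lambda$ and $\vnorm\E\leq\epsilon$. If $\alpha\geq\sigma+C_m\epsilon$, then SS-HOPM converges from every start with $\A x_0^m\geq0$.
\end{thm}

\begin{proof}
Put $\alpha_1=\alpha-(m+3)\epsilon$ and $\chi=\alpha/\alpha_1-1$. Taking $C_m$ large makes $\chi$ and $\epsilon/\alpha_1$ as small as we wish. Define $\rho_i$ by $\frac d2\lambda_i\rho_i^{d-1}=\alpha_1$, and put $\epsilon_i=\lambda_i\rho_i^d$. Then
\[
\epsilon_i\geq\epsilon(\alpha_1/\sigma)^{d/(d-1)}\geq\epsilon\alpha_1/\sigma,\qquad
\lambda_i\rho_i^m=\tfrac d2\,\epsilon_i^2/\alpha_1 .
\]

Consider a step $x\mapsto x'$ with $\A x^m\geq-3\epsilon$, so that $N=\vnorm{F(x)}\geq\alpha-3\epsilon\geq\alpha_1$. Let $u_i=a_i^Tx/\rho_i$, $w_i=a_i^Tx'/\rho_i$ and $e_i=a_i^T\E x^d$. Then $\sum e_i^2\leq\epsilon^2$, and
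\begin{equation}
(N/\alpha_1)\,w_i=(1+\chi)u_i+\tfrac2d\big(u_i^d+e_i/\epsilon_i\big).
\label{eq:coord}
\end{equation}
For large $C_m$ we have $|e_i|/\epsilon_i\leq\sigma/\alpha_1\leq1-\frac32d\chi$. So the right side of (\ref{eq:coord}) is at least $g(u_i)$ if $u_i\geq-3$, and it is positive if $u_i<-3$. Hence $w_i\geq\min\{g(u_i),0\}\geq-\frac32$.

It follows that $H(u_i,w_i)\geq\psi(w_i)-\psi(u_i)$. For $w_i<-1$ this is Lemma~\ref{lem:scalar}(c), which also gives $u_i>-1$. For $u_i<-1\leq w_i$ it is part (a). In the remaining case it is the convexity of $P$ on $[-1,\infty)$.

The proof of (\ref{eq:gain}), with one remainder term for each $i$, gives
\[
f(x')-f(x)\geq\epsilon\vnorm{x'-x}^2+\sum_i\lambda_i\rho_i^mH(u_i,w_i).
\]
So the step increases
\[
L(x)=f(x)-\sum_i\lambda_i\rho_i^m\psi(a_i^Tx/\rho_i)\leq f(x)
\]
by at least $\epsilon\vnorm{x'-x}^2$. If $mL(x_1)\geq-3\epsilon$, then by induction this applies to every step.

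To bound $L(x_1)$, use (\ref{eq:coord}) for the first step, where $N\geq\alpha$. For small $\chi$ we have $(1+\chi)u+\frac2du^d\geq-1+\frac1{2d}$ for all $u$. So $w_i<-1$ requires $|e_i|\geq\epsilon_i/4$. Since $\psi$ is bounded on $[-\frac32,\infty)$, the sum in $L(x_1)$ is $O(\sum e_i^2/\alpha_1)=O(\epsilon^2/\alpha_1)$.

Next let $t_i=|e_i|/\epsilon_i\leq1$. By (\ref{eq:coord}), either $Nw_i/\alpha\geq u_i$, or else $u_i^d<t_i$ and $Nw_i/\alpha\geq u_i-t_i$. In both cases $(Nw_i/\alpha)^m\geq u_i^m-O(t_i^2)$. Multiplying by $\lambda_i\rho_i^m$ and summing gives
\[
(N/\alpha)^m\,\T x_1^m\geq\T x_0^m-O(\epsilon^2/\alpha_1)\geq-\epsilon-O(\epsilon^2/\alpha_1).
\]
As $N\geq\alpha$, we conclude that $mL(x_1)\geq-2\epsilon-O(\epsilon^2/\alpha_1)\geq-3\epsilon$.

Finally, after the first step, $u_i<-1$ implies $u_i\geq-\frac32$ and $w_i\geq-1$. Because $P''(-1)=0$, the integral formula for $\psi$ then gives $\psi(u_i)=O((u_i+1)^2)=O((w_i-u_i)^2)$. Thus Lemma~\ref{lem:loj} applies with $L_k=L(x_k)$.
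\end{proof}

The sign condition costs nothing in practice, since one of $\pm x_0$ satisfies it. It also holds for at least half of the starts in Theorem~\ref{thm:typical}, so for small noise the term $\sigma$ cannot be improved.

In contrast with the rank-one case, the sign condition cannot be dropped. Take $\A=a_1^{\otimes m}+a_2^{\otimes m}$ and $p>q>0$ with $p^2+q^2=1$. The shift $\alpha=(p^m-q^m)/(p^2-q^2)$ exchanges $-pa_1-qa_2$ and $-qa_1-pa_2$. This shift tends to $1$ as $q\to0$, although there is no noise.

\section{Conclusion}

The restriction to even modes in O'Hara's convergence theorem reflects a real difference in the iteration. For odd $m$ and small noise, the smallest shift that guarantees convergence from every start is exactly $\frac{m-1}2(\lambda\epsilon^{m-2})^{1/(m-1)}$. Monotone ascent needs a shift larger by the factor $2m^{-1/(m-1)}$, up to $O(\epsilon)$. For starts of the right sign, the convergence threshold changes by only $O(\epsilon)$ for orthogonal sums of any rank.

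These results concern fixed shifts, and they guarantee convergence to some eigenvector, which need not be the principal one. We have not computed the constants $c_m$ and $C_m$, and we have not decided the boundary case in which $\alpha=\sigma$ and $\vnorm\E=\epsilon$ hold together. The exact threshold for noise comparable to $\lambda$ remains open.

\begin{thebibliography}{99}

\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews, {\em Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp.~531--547.

\bibitem{AGHKT} A. Anandkumar, R. Ge, D. Hsu, S. M. Kakade, and M. Telgarsky, {\em Tensor decompositions for learning latent variable models}, J. Mach. Learn. Res., 15 (2014), pp.~2773--2832.

\bibitem{AJSN} A. Anandkumar, P. Jain, Y. Shi, and U. N. Niranjan, {\em Tensor vs matrix methods: robust tensor decomposition under block sparse perturbations}, arXiv:1510.04747.

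\bibitem{Banach} S. Banach, {\em \"Uber homogene Polynome in $(L^2)$}, Studia Math., 7 (1938), pp.~36--44.

\bibitem{Erdogan} A. T. Erdogan, {\em On the convergence of ICA algorithms with symmetric orthogonalization}, IEEE Trans. Signal Process., 57 (2009), pp.~2209--2221.

\bibitem{GLL} L. Grippo, F. Lampariello, and S. Lucidi, {\em A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal., 23 (1986), pp.~707--716.

\bibitem{KP} J. Kileel and J. M. Pereira, {\em Subspace power method for symmetric tensor decomposition}, arXiv:1912.04007.

\bibitem{KR} E. Kofidis and P. A. Regalia, {\em On the best rank-1 approximation of higher-order supersymmetric tensors}, SIAM J. Matrix Anal. Appl., 23 (2002), pp.~863--884.

\bibitem{KM} T. G. Kolda and J. R. Mayo, {\em Shifted power method for computing tensor eigenpairs}, SIAM J. Matrix Anal. Appl., 32 (2011), pp.~1095--1124.

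\bibitem{Loj} S. {\L}ojasiewicz, {\em Ensembles semi-analytiques}, lecture notes, IHES, 1965.

\bibitem{MR} A. Montanari and E. Richard, {\em A statistical model for tensor PCA}, arXiv:1411.1076.

\bibitem{OHara} M. J. O'Hara, {\em On the rank-one approximation of symmetric tensors}, arXiv:1110.0541.

\bibitem{RK} P. A. Regalia and E. Kofidis, {\em Monotonic convergence of fixed-point algorithms for ICA}, IEEE Trans. Neural Netw., 14 (2003), pp.~943--949.

\bibitem{Riesz} M. Riesz, {\em Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome}, Jahresber. Deutsch. Math.-Verein., 23 (1914), pp.~354--368.

\bibitem{WA} Y. Wang and A. Anandkumar, {\em Online and differentially-private tensor decomposition}, arXiv:1606.06237.

\end{thebibliography}

\end{document}
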